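# How Much ε Is an Invariant Worth? The Worst-Case Exchange Rate for Reconstruction under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under differential privacy (DP) subject to invariants, some statistics are published exactly and the DP condition compares only datasets that agree on them. How should more invariants be weighed against a smaller budget $\epsilon$? For pure DP and finitely-valued records, we answer in terms of the fraction of records that a computationally unbounded attacker can reconstruct. We give an explicit convex function $R$ such that, for $n$ independent and identically distributed records, expected accuracy $A$ requires invariants of entropy at least $nR(A)$, whatever the mechanism. Conversely, suitable invariants of entropy $nR(A)+o(n)$ and a compliant mechanism reach this accuracy asymptotically.

We then show that ordinary marginal tables attain the worst-case threshold for complete reconstruction. Let a binary variable be crossed with every $r$ of many known binary covariates, giving $m$ exact counts, where $r$ is fixed and all data entries are independent with means bounded away from 0 and 1. When $\frac12m\ln n$ exceeds $nR(1)$ by a constant factor, an $\epsilon$-DP swapping mechanism can return its input unchanged with high probability. When it falls short by a constant factor, no compliant mechanism can. At $\epsilon=0$, this is an all-or-nothing threshold for data swapping in the original sense of Dalenius and Reiss.

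**Keywords:** Differential Privacy, Invariants, Data Swapping, Reconstruction Attacks, Rate–Distortion Theory.

## 1 Connecting Invariants with the Privacy Loss Budget

### 1.1 Budgets that cannot be compared

Bailie et al. [2023] proved that a swapping algorithm satisfies pure DP subject to the statistics it leaves invariant. They also showed that its budget can be lowered by adding invariants, so that $\epsilon$ alone cannot rank two releases. They asked when a gain in one component of a privacy definition offsets a loss in another, and left open the comparison of disclosure risk across different invariants. Bailie et al. [2026] return to this question and suggest measuring the trade-off by the success of an attack.

It is well known that exact statistics can undermine DP [Kifer and Machanavajjhala, 2011]. Cho and Awan [2024] account for them by changing which datasets count as adjacent. In the absence of invariants, sharp limits on reconstruction are available. Alvim et al. [2011] bound the chance of guessing the whole dataset, Steinke et al. [2023] bound the number of correct guesses, and Cairney-Leeming et al. [2026] treat a single high-dimensional record. Bounds for pure DP can be carried over to invariants by the extension theorem of Borgs et al. [2018]. That route doubles $\epsilon$, and it does not show whether any release is as revealing as the resulting bound allows.

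A second question is older. Dalenius and Reiss [1982] defined a swap as a different dataset with the same marginal tables up to a given order. When does one exist? Linear attacks in the tradition of Dinur and Nissim [2003] recover a sensitive variable from marginal tables when the number of records is somewhat below the number of counts [Kasiviswanathan et al., 2010, 2013]. The sharp threshold is known when the counts are taken over independent random subsets [Erdős and Rényi, 1963, El Alaoui et al., 2016, Scarlett and Cevher, 2017], which corresponds to two-way tables. To our knowledge it was not known for higher-order tables, whose cells are strongly dependent, or in the presence of an accompanying DP release.

### 1.2 Goals of this paper

Our first goal is to determine the worst-case trade-off between the budget $\epsilon$, the entropy of the invariants and the accuracy of reconstruction. For i.i.d. finitely-valued records we do so exactly as $n\to\infty$. At $\epsilon=0$ the problem is the one solved by Shannon's [1959] rate–distortion theorem for Hamming loss, so the answer extends that theorem to every budget.

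Our second goal is to show that the worst-case threshold for complete reconstruction is reached by the kind of invariants that agencies publish. We prove this for marginal tables of any fixed order, in a model with independent binary variables. In that model, this also answers the question of when swaps of a sensitive variable exist.

## 2 A Preview of the Main Results

Write $\mathrm{kl}(s\|q)=s\ln\frac sq+(1-s)\ln\frac{1-s}{1-q}$, and let $H$ denote Shannon entropy in nats.

**A Simplified Main Result.** *Let the $n$ records be independent fair bits, and let $q=e^\epsilon/(1+e^\epsilon)$ be the accuracy of randomized response. Suppose that a release is $\epsilon$-DP subject to invariants $c$, and that an attacker recovers an expected fraction $A\ge q$ of the records. Then*
$$H(c(X))\ \ge\ n\,\mathrm{kl}(A\|q).$$
*For every fixed $\epsilon$ and $A$, this is tight up to $o(n)$.*

Table 2.1: Entropy of the invariants, in bits per record, needed for accuracy $A$ on independent fair bits.

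| | $A=0.75$ | $A=0.9$ | $A=0.99$ | $A=1$ |
|---|---|---|---|---|
| $\epsilon=0$ | 0.189 | 0.531 | 0.919 | 1 |
| $\epsilon=1$ | 0.001 | 0.127 | 0.386 | 0.452 |
| $\epsilon=2$ | 0 | 0.003 | 0.131 | 0.183 |
| $\epsilon=4$ | 0 | 0 | 0.003 | 0.026 |

The result has three consequences for fair bits. First, it converts invariants into budget. In the worst case, invariants of $\alpha$ nats per record make an $\epsilon$-DP release as revealing as randomized response with budget
$$\epsilon+2\cosh(\epsilon/2)\sqrt{2\alpha}+O(\alpha),\qquad \alpha\to0 .$$

Second, the guarantee disappears at $\alpha=\ln(1+e^{-\epsilon})$. For large $\epsilon$, each further unit of budget divides the tolerable entropy by about $e$. An argument that doubles $\epsilon$ would certify protection only up to $\ln(1+e^{-2\epsilon})$.

Third, in the model of Section 5, a marginal count is worth $\frac12\ln n$ nats toward this threshold. Protection can therefore vanish at about $2n\ln(1+e^{-\epsilon})/\ln n$ counts, and no sooner.

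**Paper Organization.** Section 3 defines the exchange function for general populations. Section 4 shows that it is the exact worst-case trade-off. Section 5 treats marginal tables and swapping. Section 6 discusses implications and limitations. The longer proofs are in the Appendices.

## 3 Defining the Exchange Function

### 3.1 Set up

A dataset is a vector $x\in[K]^n$ with $K\ge2$, where $x_i$ is the confidential value of individual $i$. Let $d(x,x')$ be the number of positions at which $x$ and $x'$ differ. Fix $\epsilon\in[0,\infty)$ and put $\gamma=e^{-\epsilon}$. The *invariants* are an arbitrary function $c$ on $[K]^n$, and its level sets are the *universes*.

**Definition 3.1** (after Bailie et al., 2023). A mechanism $T$ is *$(c,\epsilon)$-DP* if, for all events $E$ and all $x,x'$ in the same universe,
$$P_x(T\in E)\le e^{\epsilon\, d(x,x')}P_{x'}(T\in E).\tag{3.1}$$

Bailie et al. use the Hamming distance between unordered datasets. It is at most $d$, so their condition implies (3.1), with $\epsilon$ the largest budget of any universe. The two distances agree when the records carry distinct non-confidential attributes.

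An *attack* is any guess $\hat X\in[K]^n$ computed from $c(X)$, $T(X)$ and independent randomness. Since $c$ is constant on each universe, $\hat X$ is itself $(c,\epsilon)$-DP. For a random dataset $X$, the accuracy on record $i$ is $A_i=\Pr(\hat X_i=X_i)$, and the *accuracy* of the attack is $\bar A=\frac1n\sum_iA_i$.

### 3.2 The function $R$

Let $a$ be a probability vector on $[K]$. *Weighted randomized response* reports $l$ on input $k$ with probability proportional to $a_l\gamma^{1[l\ne k]}$. It is truthful on input $k$ with probability
$$q(a)_k=\frac{a_k}{\gamma+(1-\gamma)a_k}.$$
Solving for $a_k$ shows that the nonnegative vectors lying coordinatewise below some $q(a)$ form the set
$$\mathcal Q_\epsilon=\Big\{q\in[0,1]^K:\ \sum_k\frac{q_k}{q_k+e^\epsilon(1-q_k)}\le1\Big\}.$$
Each summand is convex in $q_k$, so $\mathcal Q_\epsilon$ is compact and convex.

**Definition 3.2.** The *exchange function* of a distribution $\mu$ on $[K]$ is
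$$R_{\mu,\epsilon}(A)=\min\Big\{\sum_k\mu_k\,\mathrm{kl}(s_k\|q_k):\ s\in[0,1]^K,\ \sum_k\mu_ks_k\ge A,\ q\in\mathcal Q_\epsilon\Big\}$$
for $A\in[0,1]$. Terms with $\mu_k=0$ are omitted. We write $R$ when $\mu$ and $\epsilon$ are clear.

**Proposition 3.3.**

1. *$R$ is finite, non-decreasing, convex and continuous, with $R(0)=0$. The minimum is attained with $q=q(a)$ for some $a$.*
2. *$R(A)=\sup_{\theta\ge0}[\theta A-\Lambda(\theta)]$, where $\Lambda(\theta)=\max_{q\in\mathcal Q_\epsilon}\sum_k\mu_k\ln[1+(e^\theta-1)q_k]$.*
3. *If $\mu$ is uniform and $q_\epsilon=e^\epsilon/(e^\epsilon+K-1)$, then $R(A)=\mathrm{kl}(A\|q_\epsilon)$ for $A\ge q_\epsilon$, and $R(A)=0$ otherwise.*

*Proof.* The objective is jointly convex and lower semicontinuous on a compact convex set. It is finite at $s_k\equiv1$, $q_k\equiv1/K$, and zero when $s=q$. Thus $R$ is finite, non-decreasing, convex and lower semicontinuous on $[0,1]$, and hence continuous. Given a minimizer, choose $a$ with $q(a)\ge q$. Replacing $q_k$ by $q(a)_k$ and $s_k$ by $\max\{s_k,q(a)_k\}$ preserves feasibility and increases no term. This proves 1.

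Since $\max_s[\theta s-\mathrm{kl}(s\|q)]=\ln[1+(e^\theta-1)q]$, we have $\max_A[\theta A-R(A)]=\Lambda(\theta)$ for $\theta\ge0$. A continuous non-decreasing convex function is the supremum of its affine minorants of nonnegative slope, which gives 2. For 3, average a minimizer over the permutations of $[K]$. □

## 4 The Exchange Rate between Invariants and Budget

### 4.1 Accuracy must be paid for in entropy

**Theorem 4.1.** *Let $X$ have any distribution on $[K]^n$, with marginals $\mu_1,\dots,\mu_n$. For every $c$, every $(c,\epsilon)$-DP mechanism and every attack,*
$$\sum_{i=1}^nR_{\mu_i,\epsilon}(A_i)\ \le\ H(c(X))+\Big[\sum_{i=1}^nH(X_i)-H(X)\Big].$$
*The bracket vanishes for independent records. In particular, if the records are i.i.d. with law $\mu$, then $R_{\mu,\epsilon}(\bar A)\le H(c(X))/n$.*

The entropy of the invariants thus acts as a second budget, shared among all the records. An attacker's side information is handled by applying the Theorem to the conditional law of $X$.

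The proof is in Appendix A. The difficulty is that a universe need not contain any two datasets at distance one, so we cannot change one record at a time. Instead we bound the chance that all guesses in a set of records are correct, using a factorization of the kernel $\gamma^{d(x,x')}$ that is valid on every subset of $[K]^n$.

### 4.2 The rate is attained

The constructions use a variant of the exponential mechanism [McSherry and Talwar, 2007] with no normalizing constant. Fix a finite list $\mathcal T$ of points of $[K]^n$, called a *codebook*, and an integer $j\ge0$. For a dataset $x$, give the entry $t$ the weight $w_x(t)=\gamma^{d(x,t)-j}$.

Say that $\mathcal T$ *serves* $x$ if some entry $t(x)$ is at distance exactly $j$ from $x$, and the other entries have total weight $\sigma(x)\le1/n$. For $n\ge2$ the entry $t(x)$ is unique, because its own weight is 1. On input $x$, the *codebook mechanism* outputs each other entry $t$ with probability $w_x(t)$, and outputs $t(x)$ with the remaining probability $1-\sigma(x)$.

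**Lemma 4.2.** *Let $n\ge2$, and let $n\ge1/(1-\gamma)$ if $\epsilon>0$. The codebook mechanism satisfies (3.1) for every pair of served datasets.*

*Proof.* If $\epsilon=0$, every weight is 1, so a codebook that serves a dataset has only one entry. Otherwise take $x\ne x'$ and consider the ratio $P_x(t)/P_{x'}(t)$. If $t\ne t(x')$, it is at most $w_x(t)/w_{x'}(t)\le e^{\epsilon d(x,x')}$. If $t=t(x')$, it is at most $1/(1-1/n)\le e^\epsilon$. □

**Theorem 4.3.** *Fix $\epsilon$, $A\in[0,1]$ and a distribution $\mu$ with full support. Let the records be i.i.d. with law $\mu$. There are invariants $c_n$ taking at most $\exp[nR_{\mu,\epsilon}(A)+o(n)]$ values, and $(c_n,\epsilon)$-DP mechanisms $T_n$ with outputs in $[K]^n$, such that with probability tending to one,*
$$d(X,T_n(X))\le(1-A)n+o(n).$$

The proof, in Appendix A, covers the typical datasets by random codebooks and lets the invariant name a codebook that serves the data.

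Together, the two Theorems determine the trade-off for i.i.d. records. For each $\alpha>0$, the best accuracy over all invariants of entropy at most $\alpha n$, all compliant mechanisms and all attacks converges to $\max\{A:R_{\mu,\epsilon}(A)\le\alpha\}$.

**Example 4.4.** For a non-uniform population, even invariants of entropy $o(n)$ matter. Let $\mu=(3/4,1/4)$ and $e^\epsilon=3$. Under ordinary $\epsilon$-DP the posterior odds of the rarer value never exceed 1, so no attack beats accuracy $0.75$. But $(0.9,0.5)\in\mathcal Q_\epsilon$, so $R(0.8)=0$ and accuracy $0.8$ is attainable.

## 5 Data Swapping and Marginal Tables

### 5.1 What does a swap of higher order preserve?

Let each individual have a binary swapping variable $x_i$ and $h$ binary holding variables $u_i\in\{0,1\}^h$. The matrix $U$ with rows $u_i$ is unchanged by swapping, and we take it to be public. Mechanisms and attacks may depend on it.

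Fix $r\ge1$. Put $\phi(u)=(\prod_{j\in S}u_j)_{|S|\le r}$, a vector of length $m=\sum_{j\le r}\binom hj$, and define
$$c_U(x)=\sum_{i=1}^nx_i\,\phi(u_i).$$
Given $U$, these $m$ counts are equivalent to all the tables that cross the swapping variable with $r$ holding variables. They include $\sum_ix_i$, so the members of a universe are permutations of one another. A *swapping mechanism* is one whose output always lies in the universe of its input.

Fix $\tau\in(0,1/2]$. Call a random binary vector or matrix *admissible* if its entries are independent with means in $[\tau,1-\tau]$. The means need not be equal. For example, any fixed matrix becomes admissible when each entry is flipped independently with probability $\tau$.

### 5.2 Marginal tables attain the worst-case threshold

**Theorem 5.1.** *Fix $r$, $\tau$, $\epsilon\ge0$, $\alpha>0$ and a distribution $\mu$ on $\{0,1\}$ with full support. Let $n,h\to\infty$ with*
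$$\frac{m\ln n}{2n}\to\alpha .$$
*Let $U$ be admissible, and let $X$ have i.i.d. entries with law $\mu$, independent of $U$. Write $R=R_{\mu,\epsilon}$.*

1. *If $\alpha<R(1)$, every attack on every $(c_U,\epsilon)$-DP mechanism has accuracy at most $A+o(1)$, where $A<1$ solves $R(A)=\alpha$.*
2. *If $\alpha>R(1)$, there is a swapping mechanism which is $(c_U,\epsilon)$-DP for every value of $U$ and which returns $X$ unchanged with probability tending to one.*
3. *If $\alpha<H(\mu)$, the invariants alone reveal asymptotically nothing about a typical record:*
$$\frac1n\sum_i\mathbb E\big[\Pr(X_i=1\mid U,c_U(X))-\mu_1\big]^2\to0 .$$

At $\epsilon=0$ we have $R(1)=H(\mu)$, and the transition is all-or-nothing in the sense of Reeves et al. [2019]. For $\alpha>H(\mu)$, the proof of part 2 shows that with high probability no swap exists. For $\alpha<H(\mu)$, part 3 shows that with high probability all but $o(n)$ records are changed by some swap. The transition occurs at $n\sim m\ln m/(2H(\mu))$, a logarithmic factor beyond the range of the linear attacks cited in Section 1.

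The main ingredient is the following estimate. The $m$ counts are built from only $h$ random columns, yet to first order in the exponent they are as spread out as $m$ independent sums.

**Lemma 5.2.** *For all $\eta,\beta\in(0,1)$ there is $h_0=h_0(\eta,\beta,r,\tau)$ with the following property. If $h\ge h_0$ and $u_1,\dots,u_w\in\{0,1\}^h$ are independent and admissible, then for all signs $z_i\in\{\pm1\}$ and all $y\in\mathbb Z^m$,*
$$\Pr\Big(\sum_{i=1}^wz_i\phi(u_i)=y\Big)\le\beta^w+m^{-(1/2-\eta)m}.$$

Appendix B proves this Lemma by Fourier analysis, and Appendix C deduces the Theorem. For part 2 with $\epsilon>0$, it is not enough to control the surroundings of a typical dataset, because (3.1) must hold throughout its universe. We use higher moments to control all datasets at once.

## 6 Discussion

### 6.1 Implications for comparing releases

For a given i.i.d. population, two specifications $(c,\epsilon)$ and $(c',\epsilon')$ can be compared through the accuracy that Theorem 4.1 permits each of them. Their invariants need not be nested. Theorem 4.3 shows that, asymptotically, no better guarantee can be given from the budget and the entropy alone.

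The results also separate DP subject to invariants from an ordinary DP release accompanied by invariants. Let the records be independent fair bits and let $T$ be $\epsilon$-DP on all of $\{0,1\}^n$. The odds of each bit, given $T$ and the other bits, lie in $[e^{-\epsilon},e^\epsilon]$. Hence
$$H(X\mid T)\ge n\Big[\ln(1+e^{-\epsilon})+\frac{\epsilon}{1+e^\epsilon}\Big],$$
and complete reconstruction needs invariants with this much entropy, up to $o(n)$. Under Definition 3.1, the first term suffices. A custodian whose mechanism satisfies ordinary DP before the invariants are attached therefore has a stronger guarantee to report.

### 6.2 What is not claimed

The exchange rate is a worst case, and particular invariants or mechanisms may be safer. For marginal tables with $\epsilon>0$ we locate the threshold exactly, but below it we give only an upper bound on accuracy. We do not claim that our mechanisms or attacks are efficient, or that the independence assumptions of Section 5 describe census data. We treat only pure DP, so the results do not evaluate the 2020 US Census TopDown algorithm.

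## References

M. S. Alvim, M. E. Andrés, K. Chatzikokolakis, P. Degano, and C. Palamidessi. Differential privacy: On the trade-off between utility and information leakage. arXiv:1103.5188, 2011.

J. Bailie, R. Gong, and X.-L. Meng. Can swapping be differentially private? A refreshment stirred, not shaken. Working paper, 2023.

J. Bailie, R. Gong, and X.-L. Meng. A refreshment stirred, not shaken: Invariant-preserving deployments of differential privacy for the U.S. Decennial Census. arXiv:2501.08449, version of 2026.

I. Ben-Eliezer, R. Hod, and S. Lovett. Random low-degree polynomials are hard to approximate. *Computational Complexity*, 21, 2012.

C. Borgs, J. Chayes, A. Smith, and I. Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.

M. Cairney-Leeming, S. Bombari, and M. Mondelli. A sharp transition in data reconstruction under differential privacy. arXiv:2609.37344, 2026.

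Y. H. Cho and J. Awan. Formal privacy guarantees with invariant statistics. arXiv:2410.17468, 2024.

T. Dalenius and S. P. Reiss. Data-swapping: A technique for disclosure control. *Journal of Statistical Planning and Inference*, 6, 1982.

I. Dinur and K. Nissim. Revealing information while preserving privacy. In *PODS*, 2003.

A. El Alaoui, A. Ramdas, F. Krzakala, L. Zdeborová, and M. I. Jordan. Decoding from pooled data: Sharp information-theoretic bounds. arXiv:1611.09981, 2016.

P. Erdős and A. Rényi. On two problems of information theory. *Publ. Math. Inst. Hungar. Acad. Sci.*, 8, 1963.

B. Green and T. Tao. The quantitative behaviour of polynomial orbits on nilmanifolds. *Annals of Mathematics*, 175, 2012.

R. Impagliazzo and V. Kabanets. Constructive proofs of concentration bounds. In *RANDOM*, 2010.

S. P. Kasiviswanathan, M. Rudelson, A. Smith, and J. Ullman. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. In *STOC*, 2010.

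S. P. Kasiviswanathan, M. Rudelson, and A. Smith. The power of linear reconstruction attacks. In *SODA*, 2013.

D. Kifer and A. Machanavajjhala. No free lunch in data privacy. In *SIGMOD*, 2011.

T. Leinster. The magnitude of metric spaces. *Documenta Mathematica*, 18, 2013.

F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

G. Reeves, J. Xu, and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. In *COLT*, 2019.

J. Scarlett and V. Cevher. Phase transitions in the pooled data problem. In *NeurIPS*, 2017.

C. E. Shannon. Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record*, 1959.

T. Steinke, M. Nasr, and M. Jagielski. Privacy auditing with one (1) training run. In *NeurIPS*, 2023.

V. V. Zyablov and M. S. Pinsker. List concatenated decoding. *Problemy Peredachi Informatsii*, 17, 1981.

## A Proofs of Theorems 4.1 and 4.3

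Let $G$ be the $K\times K$ matrix with 1 on the diagonal and $\gamma$ elsewhere. Then $q(a)_k=a_k/(Ga)_k$, and this ratio is unchanged by rescaling $a$. We use the same letter for tensor powers of $G$, whose entries are $\gamma^{d(x,x')}$. For $b\in[0,\infty)^K$, put
$$\kappa(b)=\max_{q\in\mathcal Q_\epsilon}\sum_kb(k)q_k .$$

With equal weights, the next Lemma follows from the theory of magnitude for positive definite metric spaces [Leinster, 2013]. We need it for arbitrary product weights.

**Lemma A.1.** *Let $J$ be a finite set and let $b_i\in[0,\infty)^K$ for $i\in J$. Suppose that $f:[K]^J\to[0,\infty)$ satisfies $(Gf)(x)\le1$ whenever $f(x)>0$. Then*
$$\sum_xf(x)\prod_{i\in J}b_i(x_i)\le\prod_{i\in J}\kappa(b_i).$$

*Proof.* Let $w_i$ maximize $2\langle w,\sqrt{b_i}\rangle-\langle w,Gw\rangle$ over $w\in[0,\infty)^K$. A maximizer exists because $\langle w,Gw\rangle\ge\|w\|_2^2$ on this set. The optimality conditions give $Gw_i\ge\sqrt{b_i}$, with equality on the support of $w_i$. Therefore
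$$\langle w_i,Gw_i\rangle=\sum_{k:\,w_i(k)>0}b_i(k)\frac{w_i(k)}{(Gw_i)(k)}\le\kappa(b_i).$$
Put $W=\bigotimes_iw_i$.

We can write $G=S^\top S$ with $S$ entrywise nonnegative. For one coordinate, stack the row $\sqrt\gamma\,(1,\dots,1)$ on top of $\sqrt{1-\gamma}\,I$, and then take tensor powers. If $f(x)>0$, then $(Sf)(y)>0$ whenever $S(y,x)>0$. Summing over such $y$, the Cauchy–Schwarz inequality gives
$$\prod_ib_i(x_i)\le(GW)(x)^2=\Big(\sum_yS(y,x)(SW)(y)\Big)^2\le(Gf)(x)\sum_yS(y,x)\frac{(SW)(y)^2}{(Sf)(y)}.$$
Use $(Gf)(x)\le1$, multiply by $f(x)$ and sum over $x$. The denominators cancel, leaving at most $\sum_y(SW)(y)^2=\langle W,GW\rangle\le\prod_i\kappa(b_i)$. □

The passage from subsets to an exponential moment in the next Lemma is the usual one for generalized Chernoff bounds [Impagliazzo and Kabanets, 2010].

**Lemma A.2.** *Let $\hat X$ be $(c,\epsilon)$-DP and let $\mathcal D$ be a universe. For all $b_i\in[0,\infty)^K$ and $\lambda_i\ge0$,*
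$$\sum_{x\in\mathcal D}\mathbb E_x\prod_{i=1}^nb_i(x_i)\big(1+\lambda_i1[\hat X_i=x_i]\big)\le\prod_{i=1}^n\Big(\sum_kb_i(k)+\lambda_i\kappa(b_i)\Big).$$

*Proof.* Fix $J\subset[n]$ and $y\in[K]^{[n]\setminus J}$. For $v\in[K]^J$, let $f(v)=P_{(v,y)}(\hat X_J=v)$ if $(v,y)\in\mathcal D$, and let $f(v)=0$ otherwise. If $(v,y)\in\mathcal D$, then (3.1) gives
$$1=\sum_{v'}P_{(v,y)}(\hat X_J=v')\ge\sum_{v'}\gamma^{d(v,v')}f(v').$$
So Lemma A.1 applies. Multiplying its conclusion by $\prod_{i\notin J}b_i(y_i)$ and summing over $y$,
$$\sum_{x\in\mathcal D}P_x(\hat X_J=x_J)\prod_{i=1}^nb_i(x_i)\le\prod_{i\in J}\kappa(b_i)\prod_{i\notin J}\sum_kb_i(k).$$
Multiply by $\prod_{i\in J}\lambda_i$ and sum over $J$. □

*Proof of Theorem 4.1.* Fix $\theta_i\ge0$ and put $\lambda_i=e^{\theta_i}-1$. Let $\Lambda_i$ be the function in Proposition 3.3 for $\mu_i$, and let $q^i$ attain $\Lambda_i(\theta_i)$. Define
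$$b_i(k)=\frac{\mu_i(k)}{1+\lambda_iq^i_k}.$$
Since $\mathcal Q_\epsilon$ is convex, first-order optimality gives $\lambda_i\sum_kb_i(k)(q_k-q^i_k)\le0$ for all $q\in\mathcal Q_\epsilon$. Hence
$$\sum_kb_i(k)+\lambda_i\kappa(b_i)\le\sum_kb_i(k)(1+\lambda_iq^i_k)=1.$$

Let $g=\prod_ib_i(X_i)\exp(\theta_i1[\hat X_i=X_i])$, and let $p(x)=\Pr(X=x\mid c(X)=c(x))$. Applying Lemma A.2 in each universe gives $\mathbb E[g/p(X)]\le1$. By Jensen's inequality,
$$0\ge\mathbb E\ln g+H(X\mid c(X))=\sum_i\big[\theta_iA_i-\Lambda_i(\theta_i)-H(X_i)\big]+H(X)-H(c(X)).$$
Take the supremum over each $\theta_i$ and use part 2 of Proposition 3.3. □

Call a composition $(n_1,\dots,n_K)$ *typical* if $|n_k/n-\mu_k|\le n^{-1/3}$ for all $k$, and call a dataset typical if its vector of category counts is. An i.i.d. dataset is typical with probability tending to one.

*Proof of Theorem 4.3.* Let $(s,q)$ attain $R(A)$, with $q=q(a)$. Write $a(t)=\prod_ia_{t_i}$. Fix a typical composition and put
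$$j=n-\sum_k\lfloor s_kn_k\rfloor\le(1-A)n+o(n).$$
The following two quantities are the same for every $x$ with this composition:
$$Z=\sum_ta(t)\gamma^{d(x,t)},\qquad p=\frac1Z\sum_{t:\,d(x,t)=j}a(t)\gamma^j .$$
Here $p$ is the probability that weighted randomized response, applied independently to the records, makes exactly $j$ errors. By the standard lower bound for binomial probabilities,
$$p\ge\prod_k\Pr\big(\mathrm{Bin}(n_k,q_k)=\lfloor s_kn_k\rfloor\big)\ge e^{-nR(A)-o(n)},$$
uniformly over typical compositions. (If $q_k\in\{0,1\}$, then $s_k=q_k$ and that factor is 1.)

Form a random codebook by including each $t$ an independent Poisson number of times, with mean $n^{-2}\gamma^ja(t)/Z$. For a given $x$, the expected total weight of the codebook is $n^{-2}$. The total weight is therefore at most $1/n$ with probability at least $1/2$. The expected number of entries at distance $j$ from $x$ is $n^{-2}p$.

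At most one entry can play the role of $t(x)$. By the Mecke formula for Poisson processes,
$$\Pr(x\text{ is served})=n^{-2}p\cdot\Pr(\text{total weight}\le1/n)\ge\frac p{2n^2}.$$
Draw $L=\lceil4n^3\ln K/p\rceil$ independent codebooks. The probability that some $x$ of this composition is served by none of them is at most $K^ne^{-2n\ln K}<1$. Fix a choice in which all are served, and do this for each typical composition.

For typical $x$, let $c_n(x)$ consist of its composition and the index of the first codebook that serves it. Let $T_n$ run the codebook mechanism with that codebook. Place all other datasets in one universe, on which $T_n$ is constant.

Then $c_n$ takes at most $e^{nR(A)+o(n)}$ values. For large $n$, Lemma 4.2 shows that $T_n$ is $(c_n,\epsilon)$-DP; for the remaining $n$, take $T_n$ constant. On typical input, the output is at distance $j$ with probability at least $1-1/n$. □

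## B Proof of Lemma 5.2

Let $\mathbb T=\mathbb R/\mathbb Z$, let $\|y\|$ be the distance from $y$ to the nearest integer, and let $e(y)=\exp(2\pi\mathrm iy)$. We show that if $|\mathbb E\,e(\langle\theta,\phi(u)\rangle)|$ is not small, then most coordinates of $\theta$ are within $O(m^{-1/2})$ of a rational with bounded denominator. The tools are classical: Weyl differencing and a lemma of Vinogradov (see Green and Tao [2012]). Ben-Eliezer et al. [2012] prove an analogue of the resulting volume bound over $\mathbb F_2$.

**Lemma B.1** (Vinogradov). *Let $\sigma\in(0,1]$, $\sigma N\ge2$ and $\xi\le\sigma/8$. Suppose that $\|ty\|\le\xi$ for at least $\sigma N$ integers $t\in[N]$. Then $\|\ell y\|\le32\xi/(\sigma^2N)$ for some integer $1\le\ell\le2/\sigma$.*

*Proof.* Two such $t$ differ by some $\ell\le2/\sigma$, so $\zeta=\|\ell y\|\le2\xi$. Assume $\zeta>0$. On each residue class modulo $\ell$, the points $ty$ lift to a real progression with step $\pm\zeta$ and span at most $N\zeta/\ell$. This progression meets at most $N\zeta/\ell+2$ of the intervals $[z-\xi,z+\xi]$, $z\in\mathbb Z$, each in at most $4\xi/\zeta$ points. Hence $\sigma N\le4\xi N+8\ell\xi/\zeta$. Since $4\xi\le\sigma/2$, we get $\zeta\le16\ell\xi/(\sigma N)$. □

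For an integer $L\ge1$, define
$$\mathfrak M(L,\delta)=\{y\in\mathbb T:\ \|\ell y\|\le L\delta\text{ for some integer }1\le\ell\le L\}.$$
This set has measure at most $2L^2\delta$.

A *difference vector* is $v=u-u'$, where $u,u'\in\{0,1\}^\nu$ are i.i.d. and admissible. If $p_j$ is the mean of $u_j$, then $\mathbb E\,e(\psi_jv_j)=1-4p_j(1-p_j)\sin^2\pi\psi_j$. So for $\psi\in\mathbb T^\nu$,
$$0\le\mathbb E\,e(\langle\psi,v\rangle)\le\exp\Big(-8\tau\sum_j\|\psi_j\|^2\Big).\tag{B.1}$$
All constants below depend on the laws of the variables only through $\tau$.

We also use the following consequence of Markov's inequality.

$(*)$ Suppose that on an event of probability at least $\beta/2$, all but $\eta\nu/4$ indices $j\in[\nu]$ have a certain property. Then all but $\eta\nu/2$ indices have that property with probability at least $\beta/4$.

**Lemma B.2.** *Given an integer $a\ge0$, numbers $\beta,\eta\in(0,1)$ and an integer $L$, there is $L'$ such that the following holds for all large $\nu$ and all $0<\delta\le\nu^{-1/2}$. Let $F$ be an $a$-linear form on $(\mathbb Z^\nu)^a$ with coefficients in $\mathbb T$, and let $v_1,\dots,v_a$ be independent difference vectors. If*
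$$\Pr\big(F(v_1,\dots,v_a)\in\mathfrak M(L,\delta)\big)\ge\beta,$$
*then all but a fraction $\eta$ of the coefficients of $F$ lie in $\mathfrak M(L',\delta\nu^{-a/2})$.*

*Proof.* The case $a=0$ is trivial. Let $a=1$ and $F(v)=\langle\psi,v\rangle$. For some $\ell\le L$, we have $\|\ell F(v)\|\le L\delta$ with probability at least $\beta/L$.

Put $N=\lfloor1/(4L\delta)\rfloor$, which is large when $\nu$ is, and put $\sigma=\beta/(16L)$. The Fejér kernel
$$\Big|\frac1N\sum_{t=1}^Ne(ty)\Big|^2=\frac1N\sum_{|t|<N}\Big(1-\frac{|t|}N\Big)e(ty)$$
is at least $1/2$ when $\|y\|\le1/(4N)$. By (B.1), the function $\chi(t)=\mathbb E\,e(t\ell F(v))$ is even and takes values in $[0,1]$. Taking expectations at $y=\ell F(v)$ therefore gives $\sum_{|t|<N}\chi(t)\ge8\sigma N$. It follows that $\chi(t)\ge\sigma$ for at least $2\sigma N$ values $t\in[N]$.

For each such $t$, (B.1) gives $\sum_j\|t\ell\psi_j\|^2\le C$, where $C=\ln(1/\sigma)/(8\tau)$. So for all but $\eta\nu$ indices $j$, the average of $\|t\ell\psi_j\|^2$ over these $t$ is at most $C/(\eta\nu)$. For such $j$, at least $\sigma N$ values of $t$ satisfy
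$$\|t\ell\psi_j\|\le\xi:=\sqrt{2C/(\eta\nu)}.$$
Lemma B.1 gives $\ell'\le2/\sigma$ with $\|\ell'\ell\psi_j\|\le32\xi/(\sigma^2N)=O(\delta\nu^{-1/2})$. This proves the case $a=1$.

For $a\ge2$, write $F=\sum_jF_j(v_1,\dots,v_{a-1})\,v_{a,j}$. With probability at least $\beta/2$ over $v_1,\dots,v_{a-1}$, the conditional probability that $F\in\mathfrak M(L,\delta)$ is at least $\beta/2$. On this event, the case $a=1$ places all but $\eta\nu/4$ of the values $F_j$ in $\mathfrak M(L_1,\delta\nu^{-1/2})$, for a constant $L_1$. By $(*)$, all but $\eta\nu/2$ of the forms $F_j$ take values in that set with probability at least $\beta/4$. Apply the induction hypothesis to each of them, with $\eta/2$ in place of $\eta$. □

*Proof of Lemma 5.2.* It suffices to take $\eta<1/4$ and prove the bound with $2\eta$ in place of $\eta$. Let $\Theta$ be the set of $\theta\in\mathbb T^m$ such that $|\mathbb E\,e(\langle\theta,\phi(u)\rangle)|>\beta$ for some admissible $u$. By Fourier inversion, the probability in question is at most
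$$\int_{\mathbb T^m}\prod_{i=1}^w\big|\mathbb E\,e(\langle\theta,\phi(u_i)\rangle)\big|\,d\theta\le\beta^w+\mathrm{vol}(\Theta).$$

Choose $B$ disjoint blocks of $\nu=\lfloor h/B\rfloor$ variables each. There are $\binom Br\nu^r$ sets that contain one variable from each of $r$ distinct blocks. Fix $B$ so that this number is at least $(1-\eta)m$ for all large $h$.

Take $\theta\in\Theta$, a corresponding $u$, and any $r$ distinct blocks. Condition on the variables outside these blocks, and apply the Cauchy–Schwarz inequality once for each block. This replaces the polynomial $\langle\theta,\phi(u)\rangle$ by its alternating sum over two independent copies of each block.

Every monomial that misses one of the blocks cancels. A monomial that meets all $r$ blocks contains exactly one variable from each and no others, so the result does not depend on the conditioned variables. Hence
$$\beta_1:=\beta^{2^r}\le\mathbb E\,e\big(F(v_1,\dots,v_r)\big),$$
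where the $v_i$ are independent difference vectors and $F$ is the $r$-linear form whose coefficients are the surviving coordinates of $\theta$.

Write $F=\sum_jF_j(v_1,\dots,v_{r-1})\,v_{r,j}$. With probability at least $\beta_1/2$, the conditional expectation over $v_r$ is at least $\beta_1/2$, and then (B.1) gives $\sum_j\|F_j\|^2=O(1)$. On this event, all but $\eta\nu/4$ of the values $F_j$ lie in $\mathfrak M(L,\nu^{-1/2})$, for a constant $L$. Apply $(*)$, and then Lemma B.2 with $a=r-1$ and $\eta/2$ in place of $\eta$. All but a fraction $\eta$ of the coefficients of $F$ then lie in $\mathfrak M(L',\nu^{-r/2})$.

This holds for every choice of $r$ blocks. So every $\theta\in\Theta$ has at least $(1-2\eta)m$ coordinates in one fixed set of measure at most $C'm^{-1/2}$, for a constant $C'$. For large $h$,
$$\mathrm{vol}(\Theta)\le2^m(C'm^{-1/2})^{(1-2\eta)m}\le m^{-(1/2-2\eta)m}.\qquad\square$$

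## C Proof of Theorem 5.1

Throughout this Appendix, assume the hypotheses of Theorem 5.1. They imply $\ln m\sim\ln n$, and so $m^{-m/2}=e^{-(\alpha+o(1))n}$. Fix any $\delta>0$. Taking $\beta=e^{-\alpha/\delta}$ and $\eta$ arbitrarily small in Lemma 5.2 gives
$$\Pr\Big(\sum_iz_i\phi(u_i)=y\Big)\le e^{-(\alpha-o(1))n},\tag{C.1}$$
uniformly in $y$ and in $z\in\{0,\pm1\}^n$ with at least $\delta n$ nonzero entries.

**Lemma C.1.** *There is $\delta>0$ such that, with probability tending to one, any two distinct datasets in the same universe are at distance greater than $\delta n$.*

*Proof.* Take $h_0$ from Lemma 5.2 with $\eta=1/4$ and $\beta=e^{-2}$. Write $m(g)=\sum_{j\le r}\binom gj$. For $w\ge1$, let $g_w$ be the least $g\ge h_0$ with $m(g)\ln m(g)\ge8w$. Since $m(g)$ has order $g^r$, we have $g_w=O\big((w/\ln(ew))^{1/r}\big)$, while $h$ has order $(n/\ln(en))^{1/r}$. Also
$$\frac{\ln(en)}{\ln(ew)}\le1+\ln\frac nw\le2\sqrt{\frac nw}.$$
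So $h/g_w$ is at least a constant multiple of $(n/w)^{1/(2r)}$. For small enough $\delta$, it follows that $\lfloor h/g_w\rfloor\ge2\ln(2en/w)$ whenever $w\le\delta n$.

Let $z\in\{0,\pm1\}^n$ have $w$ nonzero entries, where $1\le w\le\delta n$, and consider the equations $\sum_iz_i\phi(u_i)=0$. Those that involve only a given group of $g_w$ columns of $U$ hold with probability at most $2e^{-2w}\le e^{-w}$. Disjoint groups are independent, so all the equations hold with probability at most $(2en/w)^{-2w}$. There are at most $(2en/w)^w$ such $z$, and $\sum_{w=1}^n(w/2en)^w=O(1/n)$. □

Let $N_w(x)$ count the datasets at distance $w$ from $x$ that have the same composition as $x$. Let $L_w(x)$ count those that lie in the universe of $x$. The next argument adapts the use of linearly independent tuples in list decoding [Zyablov and Pinsker, 1981].

**Lemma C.2.** *For every $\eta>0$, with probability tending to one, all $x$ and $w$ satisfy*
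$$L_w(x)\le e^{\eta n}\max\{1,\ N_w(x)e^{-\alpha n}\}.$$

*Proof.* Put $M=\lceil1/\eta\rceil$, let $\delta'>0$ be a small constant, and fix $x$ and $w$. Given a tuple $(x^1,\dots,x^M)$ of datasets, assign to row $i$ the *pattern* $(1[x^j_i\ne x_i])_{j\le M}\in\{0,1\}^M$. A pattern is *heavy* if at least $\delta'n$ rows have it. The tuple is *spread* if its heavy patterns span $\mathbb R^M$.

Let $Y_\omega$ be the sum of $(1-2x_i)\phi(u_i)$ over the rows with pattern $\omega$. These vectors are independent. The whole tuple lies in the universe of $x$ exactly when $\sum_\omega\omega_jY_\omega=0$ for each $j$.

For a spread tuple, choose a basis of heavy patterns and condition on the other $Y_\omega$. The equations then determine the $M$ remaining vectors. By (C.1), the expected number of spread tuples drawn from the $L_w(x)$ datasets is at most
$$N_w(x)^Me^{-M(\alpha-o(1))n}.$$

If a tuple is not spread, some coordinate $j$ is a function of the other coordinates on all heavy patterns. Then $x^j$ is determined by the other members of the tuple, a Boolean function, and a set of at most $2^M\delta'n$ exceptional rows. For small $\delta'$ and large $n$, the number of such tuples drawn from the $L_w(x)$ datasets is therefore at most
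$$M\,L_w(x)^{M-1}\,2^{2^M}\sum_{i\le2^M\delta'n}\binom ni\le\tfrac12e^{\eta n}L_w(x)^{M-1}.$$

If the claimed bound fails, at least half of the $L_w(x)^M$ tuples are thus spread. By Markov's inequality, this has probability at most $2e^{-M\eta n+o(n)}\le e^{-n+o(n)}$. A union bound over the $2^n(n+1)$ pairs $(x,w)$ finishes the proof. □

*Proof of Theorem 5.1, part 1.* Fix $U$. Each coordinate of $c_U(X)$ is integer-valued with variance at most $n/4$, so its entropy is at most $\frac12\ln[2\pi e(n/4+1/12)]$. Hence $H(c_U(X))\le(\alpha+o(1))n$, uniformly in $U$. Theorem 4.1 gives $R(\bar A)\le\alpha+o(1)$. By Proposition 3.3, $R$ is continuous and is strictly increasing wherever it is positive, and the claim follows.

*Part 2.* Define a mechanism separately on each universe $\mathcal D$. Use $\mathcal D$ itself as a codebook, with $j=0$. If it serves every member of $\mathcal D$ and $n$ meets the condition of Lemma 4.2, run the codebook mechanism. Otherwise output a uniformly random member of $\mathcal D$. This is a swapping mechanism, and it is $(c_U,\epsilon)$-DP for every $U$. It remains to show that the first case applies to the universe of $X$ with probability tending to one.

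Let $q=q(a)$ attain $R(1)=\sum_k\mu_k\ln(1/q_k)$. Both entries of $a$ are positive, since $R(1)$ is finite. The product $a(x)=\prod_ia_{x_i}$ depends only on the composition of $x$. So for typical $x$,
$$\sum_w\gamma^wN_w(x)\le\sum_{x'}\gamma^{d(x,x')}\frac{a(x')}{a(x)}=\prod_i\frac1{q_{x_i}}=e^{nR(1)+o(n)}.\tag{C.2}$$

Suppose that $\epsilon>0$. Take $\delta$ from Lemma C.1 and choose $0<\eta<\min\{\epsilon\delta,\ \alpha-R(1)\}$. On the events of Lemmas C.1 and C.2, every typical $x$ satisfies
$$\sigma(x)=\sum_{w>\delta n}\gamma^wL_w(x)\le ne^{(\eta-\epsilon\delta)n}+e^{(\eta+R(1)-\alpha+o(1))n}\le\frac1n$$
for large $n$. All members of a universe have the same composition. So whenever $X$ is typical, every member of its universe is served.

Suppose that $\epsilon=0$, and condition on a typical value of $X$. By (C.1) and (C.2), the expected number of members of its universe at distance greater than $\delta n$ is at most $e^{(R(1)-\alpha+o(1))n}\to0$. Together with Lemma C.1, this shows that the universe is $\{X\}$ with probability tending to one.

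*Part 3.* Write $H=H(\mu)$. Fix $\zeta>0$ and $0<\eta<\min\{\zeta^2,H-\alpha\}$.

We first show that the universe of $X$ is large. Fix $U$. By Hoeffding's inequality, with probability $1-o(1)$ every coordinate of $c_U(X)$ is within $\sqrt{n\ln n}$ of its mean. At most $(2\sqrt{n\ln n}+1)^m=e^{(\alpha+o(1))n}$ universes have this property. Each typical dataset has probability $e^{-(H+o(1))n}$. So the typical datasets in those of these universes with fewer than $e^{(H-\alpha-\eta)n}$ members have total probability $o(1)$. With probability tending to one, the universe of $X$ therefore has at least $e^{(H-\alpha-\eta)n}$ members.

Next we show that few of its members resemble $X$. Condition on a typical value $X=x$. By Hoeffding's inequality for sampling without replacement, at most $e^{(H-\zeta^2+o(1))n}$ datasets $x'$ of the same composition satisfy
$$\langle x,x'\rangle\ge(\mu_1^2+\zeta)n.$$
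By (C.1), the expected number of these that lie in the universe of $x$ at distance greater than $\delta n$ is at most $e^{(H-\alpha-\zeta^2+o(1))n}$. By Lemma C.1, with probability tending to one the only closer member is $x$ itself. By Markov's inequality and the choice of $\eta$, such $x'$ form a fraction of the universe that tends to zero in probability.

Given $U$ and $c_U(X)$, the posterior of $X$ is uniform on the universe. Let $X'$ be a conditionally independent draw from it, and put $p_i=\Pr(X_i=1\mid U,c_U(X))$. We have shown that
$$\sum_i\mathbb E\,p_i^2=\mathbb E\langle X,X'\rangle\le(\mu_1^2+\zeta+o(1))\,n.$$
Since $\mathbb E\,p_i=\mu_1$ and $\zeta$ is arbitrary, $\frac1n\sum_i\mathbb E(p_i-\mu_1)^2\to0$. □
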